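# Just Add the Bits! A Short Proof of the Complexity of Minimal Sufficient Reasons

Claude

*Autonomous unpublished manuscript*

## Abstract

A *sufficient reason* explains a prediction by a set of input features that is enough to preserve it. Bassan, Eliav and Gur (2025) showed that deciding whether a ReLU network has a sufficient reason of at most a given size is (i) NP-complete for baseline sufficiency, (ii) $\Sigma_2^P$-complete for robust sufficiency, and (iii) $\mathrm{NP}^{\mathrm{PP}}$-hard for probabilistic sufficiency. Their proof uses three separate reductions, two of which build on earlier chains of reductions. We obtain all three lower bounds from a single network, which adds the value of a Boolean circuit to a sum of input features. Each reduction starts from the canonical complete problem of its class and is verified in a few lines, for discrete and continuous inputs at once.

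## 1 Introduction

Small sufficient reasons are easy to read but hard to find. How hard depends on the treatment of the remaining features, which may be (i) set to a *baseline*, (ii) chosen by an adversary, giving *robust* sufficiency, or (iii) sampled, giving *probabilistic* sufficiency. Theorem 1 of Bassan et al. (2025) treats these three cases for neural networks.

The baseline case has a short proof, but the other two rest on considerable earlier work. The robust case starts from the Shortest Implicant Core theorem of Umans (2001). It then applies a formula-copying reduction of Barceló et al. (2020) and adds layers that detect non-Boolean inputs. The probabilistic case invokes a theorem of Wäldchen et al. (2021), itself proved by three successive reductions.

**Our contributions.** We replace these reductions with one score,

$$g(\mathbf w,\mathbf y)=w_1+\dots+w_{2m}+C(\mathbf w,\mathbf y),$$

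where $C$ is a circuit evaluated with $\min$ and $1-a$. The sum does three jobs: (i) it forces the explanation to spend its whole budget on $\mathbf w$; (ii) it makes the error probability proportional to the number of assignments $\mathbf y$ that falsify $C$; and (iii) it compensates for whatever $C$ loses at fractional values of $\mathbf w$. The proof cites only the completeness of SAT, $\exists\forall$-SAT and E-MAJSAT, and the tractability of linear programming.

## 2 Three Forms of Sufficiency

Let $f:\mathbb R^n\to\mathbb R^c$ be a ReLU network whose features range over a discrete or continuous set $X\subseteq\mathbb R$. Write $\operatorname{cl}(\mathbf z):=\arg\max_j f(\mathbf z)_j$. Fix $\mathbf x\in X^n$ and $S\subseteq[n]$. A *completion* of $S$ is a point $\mathbf z$ with $\mathbf z_S=\mathbf x_S$.

**Definition 1.** $S$ is a *baseline sufficient reason* for a baseline $\mathbf b\in X^n$ if the completion that equals $\mathbf b$ outside $S$ has class $\operatorname{cl}(\mathbf x)$.

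**Definition 2.** $S$ is a *robust sufficient reason* for a radius $\epsilon\in(0,\infty]$ if every completion $\mathbf z\in X^n$ with $\|\mathbf z-\mathbf x\|_p\le\epsilon$ has class $\operatorname{cl}(\mathbf x)$.

**Definition 3.** $S$ is a *probabilistic sufficient reason* for a distribution $\mathcal D$ and a tolerance $\delta\in[0,1]$ if

$$\operatorname{err}(S):=\Pr_{\mathbf z\sim\mathcal D}\big[\operatorname{cl}(\mathbf z)\neq\operatorname{cl}(\mathbf x)\ \big|\ \mathbf z_S=\mathbf x_S\big]\le\delta .$$

As in the proof of Bassan et al., $\mathbf b$, $\epsilon$ and $\delta$ are part of the input, and $p=\infty$ unless stated otherwise.

## 3 The Intractability of Minimal Sufficient Reasons

**Theorem 1** (Bassan et al., 2025). *Given a ReLU network $f$ over a discrete or continuous domain, an input $\mathbf x$ and an integer $k$, deciding whether there is a sufficient reason of size at most $k$ is (i) NP-complete in the baseline case, (ii) $\Sigma_2^P$-complete in the robust case, for both finite and infinite radius, and (iii) $\mathrm{NP}^{\mathrm{PP}}$-hard in the probabilistic case.*

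Our lower bound in (ii) holds for every $p\in[1,\infty]$. The one in (iii) uses the uniform distribution on the Boolean cube, as the original does.

*Proof sketch.* Appendix B gives the complete argument. We explain why $g$ exceeds $m+\frac14$ at the all-ones input, with budget $k=m$. If fewer than $m$ of the $w_i$ are fixed, setting $m+1$ free ones to zero changes the class. Otherwise the fixed set encodes an assignment $\mathbf s$, all of $\mathbf y$ is free, and

$$g=m+\|\mathbf w-\mathbf s\|_1+C(\mathbf w,\mathbf y).$$

A Boolean completion therefore changes the class exactly when $\mathbf w=\mathbf s$ and $C(\mathbf s,\mathbf y)=0$. Asking about one completion, all completions or most completions gives SAT, $\exists\forall$-SAT or E-MAJSAT. Real completions are handled by the fact that $C$ is 1-Lipschitz. The upper bounds use standard guess-and-check arguments.

## 4 Related Work

**Robust sufficiency.** The closest earlier argument, and the shortest we know for the Boolean case, is Theorem 10 of Jaakkola et al. (2022). It reduces $\exists\mathbf p\,\forall\mathbf q\;\theta$ to explaining the formula

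$$\bigwedge_i(p_i\vee\bar p_i)\wedge\Big(\theta\vee\bigvee_i(p_i\wedge\bar p_i)\Big),$$

where the $\bar p_i$ are new variables. Doubling the existential variables, explaining the all-ones input and using a tight budget all appear there, and we use them too. That proof treats neither real inputs nor probabilities. We replace its two families of pair constraints with one sum, which also removes the need for a gadget that detects fractional inputs. Refaeli et al. (2026) prove $\Sigma_2^P$-hardness for neural additive models of constant order, an architectural restriction that we do not impose.

**Probabilistic sufficiency.** Wäldchen et al. (2021; Section 3.1 of the preprint) also start from E-MAJSAT and duplicate variables. They pass through two intermediate problems, using an equality gadget, a threshold-shifting lemma, budget clauses and parity copies. Their result holds for fixed $\delta$. We recover this in Appendix C with one further step, which borrows their ideas of an auxiliary coin and parity copies. Koriche et al. (2026) prove $\mathrm{NP}^{\mathrm{PP}}$-hardness at every fixed threshold for the related notion of sparse linear explanations.

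**Standard ingredients.** On Boolean inputs our classifier is a slice function of $\mathbf w$ (Berkowitz, 1982). Reading $\wedge$ and $\neg$ as $\min$ and $1-a$ is familiar from fuzzy logic (Zadeh, 1965). Comparing a real input with its rounding is common in verification; see, for example, Wurm (2026, Lemma 2.5). The robust upper bound is the activation-pattern argument of Sälzer and Lange (2021), which Bassan et al. also use. We write it out for completeness.

## 5 Limitations

The simplification concerns the lower bounds in (ii) and (iii). Part (i) was already easy, and here it is a by-product. We do not address the separate inapproximability theorem of Bassan et al. Their membership proof for (ii) covers $\ell_\infty$ balls and unbounded domains. Ours covers these and, in Appendix C, also $\ell_1$ and $\ell_2$ balls. For other norms we claim only hardness.

## 6 Conclusion

One network accounts for all three lower bounds in Theorem 1. The choice of features supplies an existential quantifier, and the form of sufficiency decides whether it is followed by nothing, a universal quantifier, or a majority quantifier.

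## References

- P. Barceló, M. Monet, J. Pérez and B. Subercaseaux. Model interpretability through the lens of computational complexity. *NeurIPS*, 2020.
- S. Bassan, R. Eliav and S. Gur. Explain yourself, briefly! Self-explaining neural networks with concise sufficient reasons. *ICLR*, 2025. arXiv:2502.03391.
- S. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.
- S. Cook. The complexity of theorem-proving procedures. *STOC*, 1971.
- R. Jaakkola, T. Janhunen, A. Kuusisto, M. F. Rankooh and M. Vilander. Explainability via short formulas: the case of propositional logic with implementation. arXiv:2209.01403, 2022.
- L. Khachiyan. A polynomial algorithm in linear programming. *Soviet Mathematics Doklady* 20, 1979.
- F. Koriche, J.-M. Lagniez and C. Tran. Probabilistic linear explanations. arXiv:2609.19077, 2026.
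- M. Kozlov, S. Tarasov and L. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics* 20, 1980.
- M. Littman, J. Goldsmith and M. Mundhenk. The computational complexity of probabilistic planning. *JAIR* 9, 1998.
- I. Refaeli, Y. Y. Elboher, G. Katz and S. Bassan. Do feature interactions break explainability? Provable explanations for any-order neural additive models. arXiv:2611.11224, 2026.
- M. Sälzer and M. Lange. Reachability is NP-complete even for the simplest neural networks. *Reachability Problems*, 2021.
- L. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science* 3, 1976.
- C. Umans. The minimum equivalent DNF problem and shortest implicants. *JCSS* 63, 2001.
- S. Wäldchen, J. Macdonald, S. Hauch and G. Kutyniok. The computational complexity of understanding binary classifier decisions. *JAIR* 70, 2021. Preprint version: arXiv:1905.09163.
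- A. Wurm. Security properties of neural networks as decision problems. arXiv:2609.39768, 2026.
- L. Zadeh. Fuzzy sets. *Information and Control* 8, 1965.

# Appendix

**Appendix A** fixes conventions and states the results we cite.
**Appendix B** proves Theorem 1.
**Appendix C** treats a fixed tolerance and other norms. It is not needed for Theorem 1.

## A Complexity Background

**Networks and domains.** A network is a multilayer perceptron with ReLU hidden layers and an affine output layer. All numerical data are rational and written in binary. Ties between classes go to the smaller index. Only the predicted class matters, so it makes no difference whether the network outputs real scores or a discrete label.

The domain $X$ is any fixed finite union of closed intervals, with rational or infinite endpoints, that has at least two points. Single points count as intervals, so this includes $\{0,1\}$, larger finite sets, $[0,1]$ and $\mathbb R$.

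**Complete problems.** Let $C(\mathbf u,\mathbf y)$ be a Boolean circuit over $\{\wedge,\neg\}$, with $\mathbf u\in\{0,1\}^m$, $m\ge1$, and $\mathbf y\in\{0,1\}^r$. The following problems are complete under polynomial-time many-one reductions, already when $C$ is a formula.

| Problem | Is there a $\mathbf u$ such that… | Class |
|---|---|---|
| SAT ($r=0$) | $C(\mathbf u)=1$? | NP (Cook, 1971) |
| $\exists\forall$-SAT | $C(\mathbf u,\mathbf y)=1$ for all $\mathbf y$? | $\Sigma_2^P$ (Stockmeyer, 1976) |
| E-MAJSAT | $C(\mathbf u,\mathbf y)=1$ for more than half of all $\mathbf y$? | $\mathrm{NP}^{\mathrm{PP}}$ (Littman et al., 1998) |

We also use that rational linear programs can be solved exactly in polynomial time (Khachiyan, 1979).

## B Proof of Theorem 1

> **R-MSR, B-MSR, P-MSR (Minimum Sufficient Reason).**
>
> **Input:** $f$, $\mathbf x$ and $k$, together with $\epsilon$, $\mathbf b$ or $(\mathcal D,\delta)$, respectively.
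>
> **Output:** *Yes* exactly when there is a robust, baseline or probabilistic sufficient reason, respectively, of size at most $k$.

For hardness we may assume $0,1\in X$. Indeed, an affine change of the inputs, absorbed into the first layer, sends two rational points of $X$ to $0$ and $1$, and it only rescales the radius.

**The reduction.** Given $C(\mathbf u,\mathbf y)$, append to $\mathbf u$ another $m$ inputs that $C$ ignores, and call the resulting block $\mathbf w$. There are now $n:=2m+r$ inputs, and $W:=[2m]$ indexes $\mathbf w$. Every $\mathbf u$ can be padded to have exactly $m$ ones. So in all three complete problems we may ask for an $\mathbf s\in\{0,1\}^{2m}$ *with exactly $m$ ones* in place of $\mathbf u$.

Extend $C$ to a function $[0,1]^n\to[0,1]$ by reading $a\wedge b$ as $\min(a,b)$ and $\neg a$ as $1-a$. A gate's output changes by at most the largest change in its inputs, so

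$$|C(\mathbf z)-C(\mathbf z')|\le\|\mathbf z-\mathbf z'\|_\infty. \tag{1}$$

On $[0,1]^n$ define

$$g(\mathbf w,\mathbf y):=\sum_{i\in W}w_i+C(\mathbf w,\mathbf y),$$

and extend $g$ to $\mathbb R^n$ by first clipping each coordinate to $[0,1]$. All three reductions output

$$f:=\big(g,\ m+\tfrac14\big),\qquad \mathbf x:=\mathbf 1_n,\qquad k:=m.$$

This $f$ is a ReLU network that can be built in polynomial time. Clipping is $\mathrm{ReLU}(a)-\mathrm{ReLU}(a-1)$, the minimum is $a-\mathrm{ReLU}(a-b)$, and a ReLU copies a nonnegative value to the next layer.

Call a point *accepted* if $g\ge m+\frac14$, and *rejected* otherwise. These are the two classes, and $\mathbf x$ is accepted because $g(\mathbf x)\ge2m$. Call $S$ *tight* if it is an $m$-element subset of $W$, and in that case let $\mathbf s\in\{0,1\}^{2m}$ be its indicator vector. Tight sets thus correspond to the vectors $\mathbf s$ with exactly $m$ ones.

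**Lemma 1.** *Let $|S|\le m$.*

*(a) If $S$ is not tight, we can choose $m+1$ features in $W\setminus S$, and every point that is zero on them is rejected.*

*(b) If $S$ is tight, every completion $(\mathbf w,\mathbf y)\in[0,1]^n$ satisfies*

$$g(\mathbf w,\mathbf y)=m+\|\mathbf w-\mathbf s\|_1+C(\mathbf w,\mathbf y). \tag{2}$$

*In particular, a Boolean completion is rejected if and only if $\mathbf w=\mathbf s$ and $C(\mathbf s,\mathbf y)=0$.*

*Proof.* In (a), $|S\cap W|\le m-1$, so the features exist. When they are zero, $g\le(m-1)+1=m$. In (b), $\mathbf w\ge\mathbf s$ coordinatewise and the entries of $\mathbf s$ sum to $m$, which gives (2). At a Boolean point the last two terms of (2) are nonnegative integers, so the point is rejected exactly when both vanish. ∎

**Lemma 2.** *R-MSR is $\Sigma_2^P$-complete.*

*Proof.* **Membership.** We guess $S$, so it is enough to show that insufficiency of $S$ is in NP. Let $i:=\operatorname{cl}(\mathbf x)$. Guess a class $j\ne i$, an interval of $X$ for each feature, and whether each ReLU is active. With one variable for each feature and each neuron, impose the following linear constraints:

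- $\mathbf z_S=\mathbf x_S$, each $z_\ell$ lies in its guessed interval, and $|z_\ell-x_\ell|\le\epsilon$ if $\epsilon$ is finite.
- A ReLU with affine input $a$ and output $o$ has $o=a\ge0$ if active, and $o=0\ge a$ otherwise.
- Class $j$ beats class $i$, meaning $f_j\ge f_i$ if $j<i$, and $f_j>f_i$ if $j>i$.

Then $S$ is insufficient exactly when some guess gives a feasible system. Linear programming decides feasibility. If the last inequality is strict, we maximize $f_j-f_i$ subject to the other constraints and test whether the supremum is positive.

**Hardness.** We reduce from $\exists\forall$-SAT, taking $\epsilon=n$ or $\epsilon=\infty$. For every $p\ge 1$ the ball then contains $\{0,1\}^n$. By Lemma 1, a robust sufficient reason of size at most $m$ must be tight and satisfy $C(\mathbf s,\mathbf y)=1$ for all Boolean $\mathbf y$.

Conversely, let $S$ be such a tight set, and let $(\mathbf w,\mathbf y)$ be any real completion. Clipping preserves $g$ and the fixed ones, so we may assume that it lies in $[0,1]^n$. Put $t:=\|\mathbf w-\mathbf s\|_1$, and round $\mathbf y$ coordinatewise to a nearest Boolean vector $\mathbf y'$. The completion is within $\ell_\infty$-distance $t+\frac12$ of $(\mathbf s,\mathbf y')$, where $C$ equals $1$. By (1) and (2),

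$$g(\mathbf w,\mathbf y)\ \ge\ m+t+1-\big(t+\tfrac12\big)\ =\ m+\tfrac12 .$$

Hence every completion is accepted, and $S$ is sufficient. ∎

**Lemma 3.** *B-MSR is NP-complete.*

*Proof.* **Membership.** Guess $S$, and evaluate $f$ at $\mathbf x$ and at the baseline completion.

**Hardness.** We reduce from SAT, taking $\mathbf b=\mathbf 0_n$. By Lemma 1, the baseline completion of a set $S$ with $|S|\le m$ is accepted exactly when $S$ is tight and $C(\mathbf s)=1$. ∎

**Lemma 4.** *P-MSR is $\mathrm{NP}^{\mathrm{PP}}$-hard.*

*Proof.* We reduce from E-MAJSAT, taking $\mathcal D$ uniform on $\{0,1\}^n$. Let $|S|\le m$. If $S$ is not tight, Lemma 1(a) gives $\operatorname{err}(S)\ge2^{-m-1}$. If $S$ is tight, then $\mathbf w=\mathbf s$ has conditional probability $2^{-m}$, and Lemma 1(b) gives

$$\operatorname{err}(S)=2^{-m}\Pr_{\mathbf y}[C(\mathbf s,\mathbf y)=0].$$

Hence $\operatorname{err}(S)<2^{-m-1}$ exactly when $S$ is tight and $C(\mathbf s,\mathbf y)=1$ for more than half of all $\mathbf y$. Both sides of this inequality are multiples of $2^{-n}$, so it is equivalent to $\operatorname{err}(S)\le\delta$ with $\delta:=2^{-m-1}-2^{-n}$. This number has $O(n)$ bits. ∎

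Lemmas 2–4 prove Theorem 1.

## C Extensions to a Fixed Tolerance and Other Norms

**Lemma 5.** *Lemma 4 holds for every fixed rational $\delta\in(0,1)$, still under the uniform distribution.*

*Proof.* Add ignored variables to $\mathbf u$ until $\gamma:=1-2^{-m-1}\ge1-\delta$. In the proof of Lemma 4, the best acceptance probability over sets of size at most $m$ is at most $\gamma$ for a no-instance, and at least $\gamma+2^{-n}$ for a yes-instance. It therefore suffices to multiply all these probabilities by a number in

$$\Big[\frac{1-\delta}{\gamma+2^{-n}},\ \frac{1-\delta}{\gamma}\Big)\subseteq(0,1).$$

Both denominators are at most $1$, so the interval has length at least $(1-\delta)2^{-n}$. Put $L:=n+\lceil\log_2\frac1{1-\delta}\rceil$. Rounding the left endpoint up gives a number $T/2^L$ in the interval, with $T$ a positive integer.

Add $m+1$ blocks of $L$ new features, all zero in $\mathbf x$. Let $K$ be a polynomial-size circuit testing whether the bitwise XOR of the blocks, read as an integer, is less than $T$. Encode $K$ as we encoded $C$, and replace $g$ by $\min(g,m+K)$. A Boolean point is now accepted exactly when it was accepted before and $K=1$. In particular, $\mathbf x$ is accepted.

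Any set of at most $m$ features leaves some block entirely free. So $K=1$ has conditional probability exactly $T/2^L$, independently of the old features. This is the required multiplication. ∎

**Lemma 6.** *Lemma 2 also holds for $p=1$ and $p=2$.*

*Proof.* Only the ball constraint in the membership proof changes. For $p=1$, add variables $d_\ell\ge\pm(z_\ell-x_\ell)$ with $\sum_\ell d_\ell\le\epsilon$.

For $p=2$, let $P$ be the polyhedron of inputs satisfying the guessed system, with the ball omitted and the last inequality made non-strict. Discard the guess if $P$ is empty. Otherwise compute the unique point $\mathbf z^*\in P$ nearest to $\mathbf x$. This is possible because rational convex quadratic programs can be solved exactly in polynomial time (Kozlov et al., 1980).

If $\mathbf z^*$ is outside the ball, discard the guess. If it is on the boundary, it is the only candidate, and we test it directly. If it is in the interior, test the original system without the ball. By convexity, any solution can be moved towards $\mathbf z^*$ until it enters the ball, and a strict inequality stays strict along the way. ∎
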